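# On the Least Leakage of Structured Codes over the Symmetric Gaussian Interference Channel

Claude

*Autonomous unpublished manuscript*

*Abstract*— Agrawal and Vishwanath showed that lattice codes reach the sum capacity of the symmetric two-user Gaussian interference channel, under very strong or sufficiently weak interference, while leaking at most one bit per channel use about each message to an eavesdropper who sees the sum of the inputs. For a noiseless eavesdropper, we prove that the least leakage in both regimes is exactly half a bit whenever the effective signal-to-noise ratio is at least $(1+\sqrt5)/2$. For every cross gain $a$ and every power, we determine the least sum of rate loss and leakage up to universal multiplicative and additive constants. For fixed $a\ne0$, this quantity is bounded in the power if and only if $a$ is irrational and not a Liouville number. For almost every $a$ with $|a|>1$, punctured lattice codes reach the exact sum capacity with leakage at most $\frac12+o(1)$ bit as the power grows.

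## I. INTRODUCTION

When two transmitters use a common lattice, the sum of their signals says little about either one. Agrawal and Vishwanath [1] applied this fact to a symmetric Gaussian interference channel with cross gain $a$ and an external eavesdropper. In the very strong and weak regimes, they reached the sum capacity while leaking at most one bit per channel use about each message, whatever the eavesdropper's noise. For other gains they discussed a layered scheme, with no guarantee relative to capacity. They gave no converse.

He and Yener [2] obtained a one-bit bound for sums of lattice points and extended it to strong secrecy [3]; see also [4]. The closest result on the constant is that of Ren, Goseling, Weber and Gastpar [5]. For an untrusted relay, they showed that secrecy costs half a bit in the limit of high signal-to-noise ratio. A related threshold appears for sumsets of linear codes [6]. These works concern a receiver that decodes a sum or treats a jamming signal as interference. Joint secrecy of the two messages, studied in [7], [8], is a stricter requirement. As in [1], we protect each message separately.

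At intermediate gains a receiver must separate two points of the same lattice, which is difficult when $a$ is close to a rational number [9]. Constant-gap results for related networks therefore exclude an outage set of gains [10], [11]. Rational gains are also known to reduce the degrees of freedom of interference channels with three or more users [12], [13].

This paper improves the result of [1] in two ways.

1. **The optimal constant.** In both regimes of [1], half a bit suffices at every power. No capacity-achieving code leaks less to a noiseless eavesdropper once the effective signal-to-noise ratio is at least $(1+\sqrt5)/2$, about 2.1 dB. Below that value our bounds differ by less than $0.06$ bit (Theorems 1 and 2).

2. **All gains, with no outage set.** We define an explicit quantity $\kappa$ that measures how well $a$ is approximated by rationals at the given power. For $|a|\ge1$, the exact sum capacity is achievable with leakage $\kappa/2$, and this is optimal in an explicit range near $a=1$ (Theorem 3). For every gain and power, the same quantity, evaluated at a reduced power when $|a|<1$, gives the least sum of rate loss and leakage up to universal constants (Theorem 4). In particular, $a\neq1$ does not suffice for one-bit secrecy at capacity.

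Our codes use a lattice of dimension about $\kappa n$ and transmit only $n$ of its coordinates. Sending a projection of a higher-rank lattice is the idea behind real interference alignment [14]. Here the number of hidden coordinates is tuned so that no rate is lost.

Section II gives the model and Section III the main results. Section IV constructs the codes. Section V proves the general converse, and Section VI concludes.

## II. SYSTEM MODEL

Logarithms are to base 2. We write $\psi(x)=\frac12\log(1+x)$, $x^+=\max(x,0)$ and $\varphi=(1+\sqrt5)/2$. The symbol $N$ denotes a standard Gaussian vector in $\mathbb R^n$, independent of everything else. If $A$ takes values in $\mathbb Z^d$ and $\hat A$ is a function of $B$, then
$$H(A|B)\le\tfrac12\log\det\Big(2\pi e\big(\mathbb E[(A-\hat A)(A-\hat A)^T]+\tfrac1{12}I\big)\Big).\tag{1}$$
This follows by adding an independent uniform vector on the centered unit cube to $A$ and applying the Gaussian maximum-entropy bound.

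The channel of [1] is
$$Y_1=X_1+aX_2+N_1,\qquad Y_2=X_2+aX_1+N_2,\qquad Z=b(X_1+X_2)+N_e,$$
where $a$ is real and $N_1,N_2$ are unit-variance white Gaussian noises. The secrecy guarantee must hold for every $b$ and every eavesdropper noise level, including zero. We therefore give the eavesdropper
$$S=X_1+X_2 .$$

A code of length $n$ has independent uniform messages $W_1,W_2$ and independent, possibly stochastic, encoders with $\mathbb E\|X_i\|^2\le nP$, where $P>0$. A pair $(R,L)$ is *achievable* if some sequence of codes has vanishing error probability and, for $i=1,2$,
$$\tfrac1nH(W_i)\to R,\qquad \limsup\tfrac1nI(W_i;S)\le L .$$
The set of achievable pairs is closed. We study three quantities:

- $C$, the largest achievable $R$. By symmetry, $2C$ is the sum capacity without secrecy.
- $L^*$, the least $L$ for which $(C,L)$ is achievable.
- $C_s$, the supremum of the rates achievable with strong individual secrecy, that is, with $I(W_i;S)\to0$ for both $i$.

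In this notation, [1] gives $L^*\le1$ in the very strong and weak regimes. In converse proofs we take $\mathbb EX_i=0$ without loss of generality, and use Fano's inequality in the form $I(W_i;Y_i)\ge nR-o(n)$.

For a nonzero integer vector $w=(u,v)$, define
$$M(a,P)=\min\Big\{\psi(P),\ \psi(a^2P),\ \tfrac12\psi\big((1+a^2)P\big)\Big\},\qquad g_w(a,P)=\psi\Big(\frac{P(u+av)^2}{\|w\|^2}\Big),$$
$$\kappa(a,P)=\max\Big\{1,\ \sup_{w:\,uv\ne0}\frac{M(a,P)-g_w(a,P)}{\log\|w\|}\Big\}.\tag{2}$$
Only the finitely many $w$ with $\log\|w\|<M$ can give a ratio above 1. It is known that $C=M(a,P)$ for $|a|\ge1$ [15], [16].

## III. MAIN RESULTS

We begin with four lemmas.

*Lemma 1:*

(a) If $a^2\ge1+P$, then $\kappa=1$.

(b) If $\kappa>1$ is attained at $w$, then $M=\frac12\psi((1+a^2)P)$ and $2\|w\|>\max(|a|,1/|a|)$.

(c) If $2+(a-1)^2P\le2^{2M}$, then $\kappa/2=M-\psi((a-1)^2P/2)$.

*Proof:* Let $Q(w)=\|w\|^2+P(u+av)^2$. The ratio in (2) exceeds 1 exactly when $Q(w)<2^{2M}$.

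(a) For $v\ne0$, minimizing over real $u$ gives $Q(w)\ge v^2\big(1+\frac{a^2P}{1+P}\big)\ge1+P\ge2^{2M}$.

(b) Here $M>0$, so $a\neq0$. The substitution $(a,P,u,v)\mapsto(1/a,a^2P,v,u)$ preserves $M$ and $g_w$, so we may assume $|a|\ge1$. By (a), $a^2<1+P$, which gives the value of $M$. If $2\|w\|\le|a|$, then $|u+av|\ge|a|/2\ge\|w\|$. This gives $g_w\ge\psi(P)\ge M$, a contradiction.

(c) The hypothesis says that $Q(1,-1)\le2^{2M}$. Hence the ratio at $(1,-1)$, which equals $2M-2\psi((a-1)^2P/2)$, is at least 1. Multiples of $(1,-1)$ do not give a larger ratio. For any other $w$, Hadamard's inequality gives
$$Q(w)\,Q(1,-1)\ge\det Q=1+(1+a^2)P\ge2^{4M},$$
so the ratio at $w$ is at most 1. ∎

The next lemma attains the symmetric Han–Kobayashi rate with private power $P_0$. It is proved in Section IV.

*Lemma 2:* Let $0\le P_0\le P$ and $P'=\frac{P-P_0}{1+(1+a^2)P_0}$. Put
$$R=\psi\Big(\frac{P_0}{1+a^2P_0}\Big)+M(a,P'),\qquad L=\frac{\kappa(a,P')}2\,\mathbf 1\{P_0<P\}+\frac12\,\mathbf 1\{P_0>0\}.$$
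Then $(R,L)$ is achievable, and $C_s\ge R-L$.

For a vector $X$ subject to the constraint $\mathbb E\|X\|^2\le n\rho$, define its entropy deficit at noise variance $\tau$ by
$$\Delta_X(\tau)=\tfrac n2\log2\pi e(\rho+\tau)-h(X+\sqrt\tau N)\ \ge0 .$$
Part (b) of the next lemma is the substitution principle of Polyanskiy and Wu [17].

*Lemma 3:*

(a) $\Delta_X(\tau)$ is nonincreasing in $\tau$.

(b) Suppose $\Delta_X(1)=o(n)$. If $(X',W)$ is independent of $X$ and $\mathbb E\|X'\|^2=O(n)$, then
$$h(X'+X+N\,|\,W)=h(X'+\sqrt{1+\rho}\,N\,|\,W)+o(n).$$

*Proof:* (a) Let $e(\tau)\le\rho+\tau$ be the entropy power of $X+\sqrt\tau N$. For $\tau'>\tau$, the entropy power inequality gives $e(\tau')\ge e(\tau)+\tau'-\tau\ge e(\tau)\frac{\rho+\tau'}{\rho+\tau}$.

(b) The divergence of $X+N$ from $\sqrt{1+\rho}\,N$ is at most $\Delta_X(1)$. By Talagrand's inequality, their quadratic Wasserstein distance $\mathsf W_2$ is $o(\sqrt n)$. Adding an independent vector to both does not increase this distance. By [17, Cor. 4], if $\mathbb E\|B\|^2,\mathbb E\|B'\|^2\le n\Pi$, then
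$$|h(B+N)-h(B'+N)|\le7(\log e)\sqrt{n(1+\Pi)}\;\mathsf W_2(B+N,B'+N).$$
Apply this for each value of $W$ and average using Jensen's inequality. ∎

Define
$$f(\rho)=\begin{cases}\frac12,&\rho\ge\varphi,\\[2pt] \psi(\rho)-\psi\big(\tfrac\rho2(\sqrt{1+\rho}-1)^2\big),&0<\rho<\varphi.\end{cases}$$

*Lemma 4:* Let $(W_1,X_1)$ and $(W_2,X_2)$ be independent, with $\mathbb EX_i=0$ and $\mathbb E\|X_i\|^2\le n\rho$. Suppose that, for $i=1,2$, both $H(W_i)$ and $I(W_i;X_i+N)$ equal $n\psi(\rho)+o(n)$. Then
$$I(W_i;X_1+X_2)\ge nf(\rho)-o(n),\qquad i=1,2.$$

*Proof:* We have $I(W_i;X_i+N)=n\psi(\rho)-\Delta_{X_i}(1)-I(X_i;X_i+N|W_i)$, so the last two terms are $o(n)$.

Fix $1\le\beta\le\sqrt{1+\rho}$ and consider the auxiliary observation $T=X_1+\beta X_2+N$. Lemma 3(b) lets us replace $X_1+N$ by $\sqrt{1+\rho}\,N$ in $h(T)$. Lemma 3(a) gives $\Delta_{X_2}((1+\rho)/\beta^2)=o(n)$. Therefore
$$I(X_1,X_2;T)=n\psi\big((1+\beta^2)\rho\big)-o(n).\tag3$$
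Write $W=(W_1,W_2)$. The inputs are independent given $W$, and mutual information is concave in the signal-to-noise ratio [18]. Hence
$$I(X_1,X_2;T|W)\le I(X_1;X_1+N|W_1)+\beta^2I(X_2;X_2+N|W_2)=o(n).$$
So (3) also holds for $I(W;T)$.

Next, $T-\frac{1+\beta}2S=\frac{\beta-1}2(X_2-X_1)+N$, which gives
$$I(W;T|S)\le h(T|S)-h(N)\le n\psi\big((\beta-1)^2\rho/2\big).\tag4$$
Finally, $I(W;T)\le I(W;S)+I(W;T|S)$ and $I(W;S)\le I(W_i;S)+n\psi(\rho)+o(n)$. Together these give
$$\liminf\frac1nI(W_i;S)\ge\frac12\log\frac{1+(1+\beta^2)\rho}{(1+\rho)\big(1+(\beta-1)^2\rho/2\big)} .$$
If $\rho\ge\varphi$, then $\rho^2\geq1+\rho$, so $\beta=1+1/\rho$ is admissible. For this choice the fraction equals 2. If $\rho<\varphi$, take $\beta=\sqrt{1+\rho}$. ∎

### A. Very Strong Interference Channels

*Theorem 1:* Let $a^2\ge1+P$, so that $C=\psi(P)$. Then $C_s\ge C-\frac12$ and
$$f(P)\le L^*\le\min\{C,\tfrac12\}.$$
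In particular, $L^*=\frac12$ whenever $P\ge\varphi$.

*Proof:* For achievability, use Lemma 2 with $P_0=0$, Lemma 1(a), and the trivial bound $L^*\le C$. For the converse, $I(W_i;X_i+N)\ge I(W_i;Y_i)\ge nC-o(n)$, so Lemma 4 applies with $\rho=P$. ∎

For $\rho<\varphi$, the gap $\min\{\psi(\rho),\frac12\}-f(\rho)$ is small. It increases on $(0,1]$. On $[1,\varphi]$ it equals $\psi((1+1/x-x)^2)$ with $x=\sqrt{1+\rho}$, and it decreases. Its maximum is $\psi((\sqrt2-1)^2/2)<0.06$.

### B. Weak Interference Channels

Put $t=1+a^2P$ and $\rho=P/t$. When $|a|t\le\frac12$, treating interference as noise is optimal and $C=\psi(\rho)$ [19].

*Theorem 2:* Let $|a|(1+a^2P)\le\frac12$. Then $C_s\ge C-\frac12$ and
$$f(\rho)\le L^*\le\min\{C,\tfrac12\}.$$
In particular, $L^*=\frac12$ whenever $P/(1+a^2P)\ge\varphi$.

*Proof:* Achievability follows from Lemma 2 with $P_0=P$. For $a=0$ the converse is that of Theorem 1, so let $a\ne0$. We show that the interference produced by any capacity-achieving code is nearly Gaussian. To do so, we examine equality in the genie bound of [19].

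Write $N_i=E_i+E_i'$ with independent $\mathcal N(0,\frac12I)$ summands, and let $G_i=X_i+2tE_i$. Put $\tau=2t^2$ and $\tau'=1/(2a^2)$. The hypothesis says that $\tau\le\tau'$. Let
$$m_i=\tfrac1n\mathbb E\|X_i-\mathbb E[X_i|G_i]\|^2\ \le\ \bar m:=\frac{P\tau}{P+\tau}.$$
We have
$$I(X_1;Y_1,G_1)=h(G_1)-h(2tE_1)+h(Y_1|G_1)-h(aX_2+E_1').\tag5$$
Also $Y_1-G_1/(2t)=\theta X_1+aX_2+E_1'$, where $\theta=1-1/(2t)>0$. Hence
$$h(Y_1|G_1)\le\tfrac n2\log2\pi e\big(\theta^2m_1+a^2P+\tfrac12\big).$$

For i.i.d. $\mathcal N(0,P)$ inputs this bound is an equality, with $m_1=\bar m$. For those inputs (5) equals $nC$, because $G_1-Y_1$ is then independent of $(X_1,Y_1)$. Comparing each term of (5) with its Gaussian value gives, for an arbitrary code,
$$I(X_1;Y_1,G_1)\le nC-\Delta_{X_1}(\tau)+\Delta_{X_2}(\tau')-\frac n2\log\frac{\theta^2\bar m+a^2P+\frac12}{\theta^2m_1+a^2P+\frac12}.$$
Add the corresponding inequality for user 2. At rate $C$, the left sides sum to at least $2nC-o(n)$. Since $\Delta_{X_i}(\tau')\le\Delta_{X_i}(\tau)$, it follows that $m_i\to\bar m$ for both $i$.

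The Fisher information of $G_i$ is therefore
$$J(G_i)=\frac{n(\tau-m_i)}{\tau^2}=\frac n{P+\tau}+o(n).$$
Stam's inequality $h(G_i)\ge\frac n2\log(2\pi en/J(G_i))$ gives $\Delta_{X_i}(\tau)=o(n)$. By Lemma 3(a), $\Delta_{X_i}(1/a^2)=o(n)$.

Now apply Lemma 3(b) to $X=aX_2$, of power at most $a^2P$, and $X'=X_1$, both with and without conditioning on $W_1$. We obtain
$$I(W_1;X_1+\sqrt tN)=I(W_1;Y_1)+o(n)=nC+o(n).$$
The same holds for user 2. Lemma 4, applied to $X_i/\sqrt t$, completes the proof. ∎

### C. General Interference Channels

We first consider $|a|\ge1$, where the capacity is known, together with gains close to 1.

*Theorem 3:*

(a) If $|a|\ge1$, then $L^*\le\kappa(a,P)/2$ and $C_s\ge C-\kappa(a,P)/2$.

(b) If $1\le a^2\le1+P$, then $L^*\ge\frac12\log\frac{1+P+a^2P}{1+P+a^2P/2}$.

(c) If $2+(a-1)^2P\le2^{2M(a,P)}$, then
$$C_s=\psi\big((a-1)^2P/2\big).$$
If in addition $|a|\ge1$, then $L^*=C-C_s=\kappa(a,P)/2$.

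*Proof:* Part (a) is Lemma 2 with $P_0=0$.

For (b), the assumption $|a|\ge1$ gives $I(W_2;Y_1|X_1)\ge I(W_2;Y_2)$. Hence $I(X_1,W_2;Y_1)\ge2nC-o(n)$. Let $X_1'$ be an independent copy of $X_1$, and put $S'=X_1'+X_2$. Then
$$I(X_1,W_2;Y_1)\le I(W_2;S')+h(Y_1-aS'/2)-h(N)\le I(W_2;S)+n\psi(P+a^2P/2).$$
The claim follows because $2C=\psi((1+a^2)P)$.

For (c), the computation (4) with $a$ in place of $\beta$ gives
$$I(W_1;Y_1)\le I(W_1;S)+n\psi\big((a-1)^2P/2\big).$$
Thus every achievable pair satisfies $R-L\le\psi((a-1)^2P/2)$. By Lemma 1(c), Lemma 2 with $P_0=0$ meets this bound. ∎

For example, take $a=1+P^{-1/2}$ with $P\ge4$. Then $L^*=C-\frac12\log\frac32$, which grows like $\frac14\log P$.

For arbitrary $a$, set $\kappa_*=\kappa(a,P_*)$, where
$$P_*=P\quad\text{if }|a|\ge1,\qquad P_*=\frac{(a^2P-1)^+}{1+2a^2}\quad\text{if }|a|<1 .$$

*Theorem 4:* There is a universal constant $c>0$ such that the following hold for all real $a$ and all $P>0$.

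(a) Some achievable pair has $R\ge C-\frac12$ and $L\le(\kappa_*+1)/2$.

(b) Every achievable pair satisfies $(C-R)+L\ge c\,\kappa_*-1$.

(c) $c\,\kappa_*-1\le C-C_s\le\frac12\kappa_*+1$.

*Proof:* For $|a|\ge1$, Theorem 3(a) gives (a) and the upper bound in (c). For $|a|<1$, apply Lemma 2 with $P_0=\min(P,1/a^2)$, so that $P'=P_*$. If $a^2P\le1$, the rate is $\psi(P/(1+a^2P))\ge\psi(P)-\frac12\geq C-\frac12$. If $a^2P>1$, the rate is
$$\min\Big\{\tfrac12\psi\big((1+a^2)P\big)+\tfrac14\log(2+a^{-2}),\ \ \psi(a^2P+a^{-2})\Big\}-\tfrac12 .\tag6$$
The first term corresponds to the sum-rate term of $M(a,P_*)$. Etkin, Tse and Wang [20] proved that (6) is at least $C-\frac12$; their gap is one bit per complex channel use.

Part (b) is proved in Section V. It implies the lower bound in (c). ∎

The irrationality exponent of an irrational number $a$ is
$$\nu(a)=\limsup_{q\to\infty}\ \max_{p\in\mathbb Z}\frac{-\log|a-p/q|}{\log q}\ \in[2,\infty].$$
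It equals 2 for almost every $a$ and, by Roth's theorem, for every algebraic irrational. The Liouville numbers are those with $\nu(a)=\infty$.

*Corollary 1:* Fix $a\ne0$ and let $P\to\infty$.

(a) The loss $C-C_s$ is bounded if and only if $a$ is irrational and not Liouville. The same holds for the least achievable value of $(C-R)+L$ and, when $|a|\ge1$, for $L^*$. For rational $a$, these quantities are $\Theta(\log P)$.

(b) If $|a|>1$ and $a$ is irrational, then
$$\frac12\log\frac{2+2a^2}{2+a^2}\le\liminf L^*\le\limsup L^*\le\frac{\nu(a)}4 .$$
In particular, $\limsup L^*\le\frac12$ for almost every such $a$.

*Proof:* For fixed $a\neq0$ we have $M=\frac14\log P+O(1)$. Put $\epsilon_w=|u+av|/\|w\|$. If $a$ is rational, some $\epsilon_w$ vanishes, so $\kappa=\Theta(\log P)$.

Let $a$ be irrational. From $1+P\epsilon_w^2\ge2\sqrt P\,\epsilon_w$ we get
$$M-g_w\le\tfrac12\log(1/\epsilon_w)+O(1),$$
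with equality up to $O(1)$ at $P=\epsilon_w^{-2}$. For each fixed $w$, $M-g_w\to-\infty$. Hence
$$\limsup_{P\to\infty}\kappa(a,P)=\max\Big\{1,\ \limsup_{\|w\|\to\infty}\frac{\log(1/\epsilon_w)}{2\log\|w\|}\Big\}=\frac{\nu(a)}2 .$$
For large $P$, $P_*$ is an increasing affine function of $P$, so the same conclusions hold for $\kappa_*$. Now apply Theorems 3 and 4. ∎

## IV. PROOF OF ACHIEVABILITY BY PUNCTURED LATTICE CODES

We prove Lemma 2. Following the random-binning method of [21], we analyze i.i.d. sources with public syndromes and then fix the syndromes. Classifying decoding errors by rank follows the analysis of common linear codes in [9], [22].

Assume $R>0$ and $0<P_0<P$. If $P_0=0$, omit the vectors $V_i$ below and replace $k+1$ by $k$. If $P_0=P$, omit the vectors $U_i$ and replace $k+1$ by 1. In this section $M$, $g_w$ and $\kappa$ are evaluated at $(a,P')$, and $R_0=\psi(P_0/(1+a^2P_0))$.

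Fix a small $\epsilon>0$ and a rational $k\ge\kappa$. Every primitive integer vector $w$ satisfies
$$g_w+k\log\|w\|\ge M.\tag7$$
For $uv\ne0$ this follows from (2). For $w=\pm(1,0)$ and $\pm(0,1)$ it follows from the definition of $M$.

**Step 1: The ensemble.** Let $\xi$ be the nearest integer to $\sigma G$, where $G$ is a standard Gaussian conditioned on $|G|\le\sigma$. Then $\xi$ has mean zero and finite support. Let $s^2$ be its variance, and put $h_s=\frac12\log2\pi es^2$.

As $\sigma\to\infty$, we have $s/\sigma\to1$. Also $H(\xi)\ge h(\sigma G)$. Combining these facts with (1) gives, for an independent copy $\xi'$,
$$H(\xi)=h_s+o_s(1),\qquad H(\xi+\xi')-H(\xi)\le\tfrac12+o_s(1).\tag8$$
Here $o_s(1)$ does not depend on $n$ and tends to zero as $s\to\infty$.

Take $n$ with $kn$ an integer. Let $U_i\in\mathbb Z^{kn}$ and $V_i\in\mathbb Z^n$ have independent entries distributed as $\xi$. Write $K_i=(U_i,V_i)$ and set
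$$X_i=\frac{\sqrt{P-P_0}}s\,\pi U_i+\frac{\sqrt{P_0}}s\,V_i ,$$
where $\pi$ keeps the first $n$ coordinates. The other $(k-1)n$ coordinates of $U_i$ are never sent.

Let $p$ be a prime larger than twice the squared diameter of the support of $\xi$. Put
$$r=kh_s-M+\epsilon,\qquad r'=h_s-R_0+\epsilon .$$
Choose independent uniform matrices $\mathbf A,\mathbf B$ over $\mathbb F_p$ with $\lceil nr/\log p\rceil$ and $\lceil nr'/\log p\rceil$ rows. Both users use the same matrices. The syndromes
$$F_i=(\mathbf AU_i,\ \mathbf BV_i)\bmod p$$
are public. Given the syndromes, $K_1$ and $K_2$ lie in cosets of one Construction-A lattice.

**Step 2: Conditional entropies.** After normalization, receiver 1 observes
$$\frac{\sqrt{P'}}s\,\pi(U_1+aU_2)+\tilde N,$$
where $\tilde N$ has i.i.d. zero-mean, unit-variance entries and is independent of $(U_1,U_2)$. On a transmitted coordinate, the best linear estimate of the pair has an error covariance with determinant $s^4/(1+(1+a^2)P')$. By (1),
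$$\tfrac1nH(U_1,U_2|Y_1)\le2kh_s-\psi\big((1+a^2)P'\big)+o_s(1)\le2(kh_s-M)+o_s(1).\tag9$$

Now let $w=(u,v)$ be primitive, and put $D_w=vU_1-uU_2$. Choose integers $u',v'$ with $uu'+vv'=1$. The pair $(U_1,U_2)$ is determined by $D_w$ and the integer vector $u'U_1+v'U_2$. This vector differs from $(uU_1+vU_2)/\|w\|^2$ by a fixed multiple of $D_w$. We also have the identity
$$x_1+ax_2=\frac{v-au}{\|w\|^2}(vx_1-ux_2)+\frac{u+av}{\|w\|^2}(ux_1+vx_2).\tag{10}$$

Given $(Y_1,D_w)$, we can therefore estimate $u'U_1+v'U_2$ linearly. The mean square error is $s^22^{-2g_w}/\|w\|^2$ on each transmitted coordinate and $s^2/\|w\|^2$ on each hidden coordinate. By (1),
$$\tfrac1nH(U_1,U_2|Y_1,D_w)\le kh_s+\tfrac12\log\Big[\Big(\frac{2^{-2g_w}}{\|w\|^2}+\frac1{12s^2}\Big)\Big(\frac1{\|w\|^2}+\frac1{12s^2}\Big)^{k-1}\Big].$$
The function $xy^{k-1}$ is uniformly continuous on $[0,2]^2$. By (7), the bracket is thus at most $2^{-2M}+o_s(1)$, uniformly in $w$. Hence
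$$\tfrac1nH(U_1,U_2|Y_1,D_w)\le kh_s-M+o_s(1)\quad\text{uniformly in }w.\tag{11}$$
Linear estimation of $V_1$ similarly gives
$$\tfrac1nH(V_1|Y_1,U_1,U_2)\le h_s-R_0+o_s(1).\tag{12}$$
Fix $s$ so large that $r,r'>0$ and the error terms in (8), (9), (11) and (12) are less than $\epsilon/(4k+4)$ in absolute value.

**Step 3: Decoding.** Let $\mathcal D$ be the finite set of primitive vectors parallel to some nonzero $(d_1,d_2)$, where each $d_j$ is a difference of two support points of $\xi$. Given $Y_1=y$, call a pair $\mathbf u=(\mathbf u_1,\mathbf u_2)$ *plausible* if
$$\Pr(\mathbf u\,|\,y)\ge2^{-n(2r-\epsilon/2)}\quad\text{and}\quad\Pr(\mathbf u\,|\,y,\ D_w=v\mathbf u_1-u\mathbf u_2)\ge2^{-n(r-\epsilon/2)}\ \text{ for all }w\in\mathcal D .$$
By (9), (11) and the law of large numbers, the true pair is plausible with probability tending to 1. The decoder looks for a unique plausible pair with the correct syndromes.

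A wrong pair differs from the true one by a nonzero $kn\times2$ integer matrix. By the choice of $p$, this matrix has the same rank over $\mathbb F_p$ as over $\mathbb Q$.

- If the rank is 2, the syndromes agree with probability at most $2^{-2nr}$. There are at most $2^{n(2r-\epsilon/2)}$ plausible pairs.
- If the rank is 1, the syndromes agree with probability at most $2^{-nr}$. All rows are multiples of some $w\in\mathcal D$, so the wrong pair has the true value of $D_w$. For each $w$, there are at most $2^{n(r-\epsilon/2)}$ such plausible pairs.

A wrong plausible pair thus has the correct syndromes with probability at most $(1+|\mathcal D|)2^{-n\epsilon/2}$. Having found $(U_1,U_2)$, receiver 1 recovers $V_1$ from $\mathbf BV_1$ by the same counting argument, using (12). By symmetry, receiver 2 recovers $K_2$.

**Step 4: Messages and secrecy.** The observation $S$ is a function of $K_+=K_1+K_2$, and $H(K_i|K_+)=2H(K_i)-H(K_+)$. By (8),
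$$\tfrac1nH(K_i)-r-r'\ge R-3\epsilon,\qquad\tfrac1nH(K_i|K_+)-r-r'\ge R-\tfrac{k+1}2-4\epsilon .\tag{13}$$
Let $W_i=(W_i',W_i'')=\phi_i(K_i)$, where $\phi_1,\phi_2$ are independent uniformly random functions. Give $W_i$ the rate $R-4\epsilon$, and give its part $W_i'$ the rate $(R-\frac{k+1}2-5\epsilon)^+$. The rate of $W_i''$ is then at most $\frac{k+1}2+\epsilon$.

We use the leftover hash lemma in the following form. Let $E$ be side information, let $F$ be a function of $K$ with values in $\mathcal F$, and let $\phi$ be a uniformly random function into $\mathcal M$. For every $\gamma>0$, the expected total variation distance between the law of $(\phi(K),F,E)$ and the product of the uniform law on $\mathcal M$ with the law of $(F,E)$ is at most
$$\Pr\{\Pr(K|E)>\gamma\}+\sqrt{\gamma\,|\mathcal M|\,|\mathcal F|}.$$
This follows by discarding the first event and applying the Cauchy–Schwarz inequality to the rest.

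Apply it to $W_i$ with $E$ constant, and to $W_i'$ (when its rate is positive) with $E=K_+$. By (13) and Hoeffding's inequality, $\gamma$ can be chosen to make the bound exponentially small in both cases. So $W_i$ is nearly uniform given $F_i$, and $W_i'$ is nearly uniform given $(F_i,K_+)$. Because the matrices are shared, $(F_i,K_+)$ determines the other user's syndrome. Thus $W_i'$ is also nearly uniform given $(F_1,F_2,K_+)$.

**Step 5: Fixing the code.** Let $\omega=(\mathbf A,\mathbf B,\phi_1,\phi_2,F_1,F_2)$. Given $\omega$, the vectors $K_1$ and $K_2$ are independent. Also $\frac1n\|X_i\|^2\to P$ in mean. By Markov's inequality, for large $n$ there is a value of $\omega$ under which all of the following hold for both users:

- the error probability is $o(1)$;
- the conditional distances in Step 4 are exponentially small;
- $\mathbb E\|X_i\|^2\le n(1+\epsilon)P$.

Fix this value. Given a uniform message $W_i$, encoder $i$ draws $K_i$ from its conditional law given $(\omega,W_i)$. If that law is undefined, it uses any fixed point of the support. This changes the joint law by an exponentially small amount in total variation.

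The error probability therefore remains $o(1)$. The alphabets of $W_i'$ and $K_+$ have size $2^{O(n)}$, so continuity of entropy gives $I(W_i';S)\le I(W_i';K_+)\to0$. Consequently
$$I(W_i;S)\le H(W_i'')+o(1)\le n\big(\tfrac{k+1}2+\epsilon\big)+O(1).$$
The inputs have bounded entries, so appending $\lceil2\epsilon n\rceil$ idle channel uses restores the power constraint. Letting $\epsilon\to0$ and $k\to\kappa$ shows that $(R,L)$ is achievable. Treating $W_i''$ as local randomness shows that $C_s\ge R-L$. ∎

## V. THE NEED FOR ADDITIVE STRUCTURE

We now prove Theorem 4(b). A code with high rate and low leakage must have quantized inputs whose sum has little more entropy than either summand. Other integer combinations of the inputs then have small entropy too. If $a$ is close to a rational number with small numerator and denominator, the legitimate receiver sees essentially such a combination, which limits its rate. Sumset inequalities were used in a similar way for degrees of freedom in [12], [13].

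For random vectors in $\mathbb Z^n$ of finite entropy, the Ruzsa distance is
$$d(A,B)=H(A-B)-\tfrac12H(A)-\tfrac12H(B),$$
computed with $A$ and $B$ independent. It is symmetric, satisfies the triangle inequality, and obeys $d(A,-B)\le3d(A,B)$ [23].

The next lemma is an entropy version of Bukh's bound on sums of dilates [24]. An inequality of this form is due to Wu, Shamai and Verdú [13]. We include a proof for completeness.

*Lemma 5:* If $w=(u,v)$ is an integer vector with $uv\ne0$, then $d(vA,uB)\le90\,d(A,-B)\log\|w\|$.

*Proof:* Let $d_0=d(A,-B)$, and let $A',A''$ be independent copies of $A$. For $j\ne0$, put $e(j)=H(A+jA')-H(A)=d(A,-jA)$. The properties above give $e(\pm1)\le6d_0$.

If $Z$ is independent of $(X,Y)$, submodularity of entropy gives $H(X-Y)+H(Z)\le H(X-Z)+H(Y-Z)$. Take $X=A+jA'$, $Y=\mp A'$ and $Z=-A''$. The Kaimanovich–Vershik inequality [25] gives $H(A+jA'+A'')\le H(A)+e(j)+e(1)$. Therefore
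$$e(j\pm1)\le e(j)+e(1)+e(\mp1)\le e(j)+12d_0 .$$
The triangle inequality gives $e(2j)\le e(j)+e(-2)\le e(j)+18d_0$. Following the binary expansion of $|j|$, we obtain $e(j)\le d_0(6+30\log|j|)$. Finally,
$$d(vA,uB)\le e(-v)+e(-u)+d(A,B)\le d_0\,(15+60\log\|w\|),$$
and $\log\|w\|\ge\frac12$. ∎

*Proof of Theorem 4(b):* All implied constants below are universal, and $n$ is large. Put $\delta=C-R+L+1\ge1$. We must show that $\kappa_*=O(\delta)$. We may assume that $\kappa_*>1$, attained at $w=(u,v)$. Write
$$\ell=\log\|w\|\ge\tfrac12,\qquad\lambda=\min(1,|a|),\qquad\mu=\log(1/\lambda),\qquad\Theta=\psi\big((1+a^2)P\big).$$

By Lemma 1(b), $\max(|a|,1/|a|)<2\|w\|$, and $M(a,P_*)$ equals its sum-rate term. For $|a|\ge1$ this gives $2C=\Theta$. For $|a|<1$, the first term attains the minimum in (6), so $2C\ge\Theta+\mu-1$. In both cases
$$\Theta+\mu-2R+L\le2\delta.\tag{14}$$
Let $A_i=\lfloor\lambda X_i\rfloor$, rounded coordinatewise. These vectors have finite entropy by (1).

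**Step 1: Reliability bounds the entropy of each input.** We have
$$nR-o(n)\le I(X_1;Y_1)\le n\Theta-I(X_2;aX_2+N).$$
The vector $(\lambda/a)(aX_2+N)$ estimates $A_2$ with mean square error at most 2 per coordinate. By (1), $I(X_2;aX_2+N)\ge H(A_2)-O(n)$. With the symmetric argument for user 1, we get
$$H(A_i)\le n(\Theta-R)+O(n),\qquad i=1,2.\tag{15}$$

**Step 2: Secrecy bounds the entropy of the sum.** Since $I(W_1;X_1+N)\ge nR-o(n)$,
$$n(R-L)-o(n)\le I(X_1;X_1+N|S)\le H(A_1|S)+n\psi(\lambda^{-2}).$$
Given $S$, each coordinate of $A_1+A_2$ takes at most two values. Thus
$$H(A_1|S)\le H(A_1|A_1+A_2)+n=H(A_1)+H(A_2)-H(A_1+A_2)+n .$$
Using $\psi(\lambda^{-2})\le\mu+\frac12$, then (15) and (14), we find
$$d(A_1,-A_2)\le n(\Theta+\mu-2R+L)+O(n)=O(n\delta).$$
By Lemma 5 and (15), the vector $B=vA_1-uA_2$ satisfies
$$H(B)\le n(\Theta-R)+O(n\delta\ell).\tag{16}$$

**Step 3: The receiver sees little more than $B$.** Decompose $X_1+aX_2$ by (10). Replacing $vX_1-uX_2$ with $B/\lambda$ changes each coordinate of the first term by at most $\sqrt{2(1+a^2)}/\lambda\le4\|w\|$. The second term has power at most $P(u+av)^2/\|w\|^2$. Hence
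$$I(X_1,X_2;Y_1)\le H(B)+n\psi\Big(32\|w\|^2+\frac{2P(u+av)^2}{\|w\|^2}\Big)\le H(B)+n\,g_w(a,P)+O(n\ell).\tag{17}$$
On the other hand, $h(X_2+N/\lambda)\ge h(X_2+N)$ implies $I(X_2;aX_2+N)\ge I(X_2;X_2+N)-n\mu$. Therefore
$$I(X_1,X_2;Y_1)=I(X_1;Y_1)+I(X_2;aX_2+N)\ge n(2R-\mu)-o(n).\tag{18}$$
Combining (16)–(18) gives $3R-\mu-\Theta-g_w(a,P)\le O(\delta\ell)$. By (14), $R\ge\frac12(\Theta+\mu)-\delta$. It follows that
$$\tfrac12\Theta-g_w(a,P)\le O(\delta\ell).\tag{19}$$

**Step 4: Passing from $P$ to $P_*$.** For $|a|\ge1$, the left side of (19) equals $\kappa_*\ell$. For $|a|<1$, we have $P=(2+a^{-2})P_*+a^{-2}$ and $(u+av)^2/\|w\|^2\le1+a^2$. These give
$$g_w(a,P)\le g_w(a,P_*)+\tfrac12\log(2+a^{-2})\le g_w(a,P_*)+O(\ell).$$
Also $M(a,P_*)\le\Theta/2$. In both cases, then,
$$\kappa_*\ell=M(a,P_*)-g_w(a,P_*)=O(\delta\ell).$$
Dividing by $\ell$ completes the proof. ∎

## VI. CONCLUSIONS

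In the two regimes where [1] reached capacity with one bit of leakage, half a bit suffices. Against a noiseless eavesdropper, half a bit is optimal whenever the effective signal-to-noise ratio is at least $(1+\sqrt5)/2$. At general gains, the cost of individual secrecy is determined, up to universal constants, by how well the cross gain is approximated by rationals. Punctured lattice codes attain this cost with no excluded gains.

Three questions remain open. Below the golden-ratio threshold, a gap of less than $0.06$ bit remains. For $1\le a^2<1+P$, outside the range of Theorem 3(c), we have not determined $L^*$ exactly. For $|a|<1$ outside the weak regime, our codes are guaranteed only to come within half a bit per user of capacity.

## REFERENCES

[1] S. Agrawal and S. Vishwanath, "On the secrecy rate of interference networks using structured codes," arXiv:0905.2159, 2009.

[2] X. He and A. Yener, "Providing secrecy with lattice codes," arXiv:0905.2645.

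[3] X. He and A. Yener, "Interference channels with strong secrecy," arXiv:0910.2502.

[4] S. Vatedka, N. Kashyap and A. Thangaraj, "Secure compute-and-forward in a bidirectional relay," arXiv:1206.3392.

[5] Z. Ren, J. Goseling, J. H. Weber and M. Gastpar, "Secure transmission on the two-hop relay channel with scaled compute-and-forward," arXiv:1509.04075.

[6] J. Zhu and M. Gastpar, "Typical sumsets of linear codes," arXiv:1511.08435.

[7] O. O. Koyluoglu and H. El Gamal, "On the secrecy rate region for the interference channel," arXiv:0905.0036.

[8] J. Xie and S. Ulukus, "Secure degrees of freedom of K-user Gaussian interference channels: A unified view," *IEEE Trans. Inf. Theory*, 2015.

[9] O. Ordentlich and U. Erez, "Interference alignment at finite SNR for time-invariant channels," arXiv:1104.5456.

[10] O. Ordentlich, U. Erez and B. Nazer, "The approximate sum capacity of the symmetric Gaussian K-user interference channel," arXiv:1206.0197.

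[11] U. Niesen and M. A. Maddah-Ali, "Interference alignment: From degrees-of-freedom to constant-gap capacity approximations," arXiv:1112.4879.

[12] R. Etkin and E. Ordentlich, "The degrees-of-freedom of the K-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Inf. Theory*, 2009.

[13] Y. Wu, S. Shamai and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inf. Theory*, 2015.

[14] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, 2014.

[15] H. Sato, "The capacity of the Gaussian interference channel under strong interference," *IEEE Trans. Inf. Theory*, 1981.

[16] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, 1981.

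[17] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," arXiv:1504.04419.

[18] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[19] V. S. Annapureddy and V. V. Veeravalli, "Gaussian interference networks: Sum capacity in the low-interference regime and new outer bounds on the capacity region," *IEEE Trans. Inf. Theory*, 2009.

[20] R. Etkin, D. Tse and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, 2008.

[21] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, 2014.

[22] S. H. Lim, C. Feng, A. Pastore, B. Nazer and M. Gastpar, "Towards an algebraic network information theory: Simultaneous joint typicality decoding," arXiv:1901.03274.

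[23] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, 2010.

[24] B. Bukh, "Sums of dilates," *Combin. Probab. Comput.*, 2008.

[25] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, 1983.
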